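\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pr}[1]{|#1\rangle\langle#1|}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\pf}{\par\noindent{\it Proof.} }

\begin{document}

\title{Tight spectral bounds on the communication complexity of quantum sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source of pure quantum states, followed by a measurement with at most $m$
outcomes, is to be simulated exactly with shared randomness and one classical
message. We show that, among all sources whose density operator has eigenvalues
$p_1\ge p_2\ge\dots$, the largest expected communication cost is
$\sum_n\log_2[1+n\min(n,m)p_n]$, up to universal multiplicative and additive
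constants. The formula holds in finite and infinite dimension, and its error is
also at most a constant times $\sum_n\min[1,n\min(n,m)p_n]$. It leads to a sharp
threshold for systems with discrete energy levels $E_n$ and bounded mean energy.
If all measurements are allowed, a simulation with bounded expected communication
exists if and only if $E_n$ grows at least as $n^2$, whether or not the parties
may interact. A particle in a one-dimensional box has a finite cost, whereas one
mode of light has an infinite cost for every positive bound on the mean photon
number. A flat spectrum gives $N\log_2N+O(N)$ in dimension $N$, which confirms a
conjecture of Montina and Wolf to leading order. Finally, in every hidden-variable
model that reproduces all finite-outcome measurements in infinite dimension, each
pure state overlaps with only a meagre set of pure states.
\end{abstract}

\section{Introduction}

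A quantum system that is prepared by one party and measured by another can be
replaced by a classical message, but the message may have to be very long. Which
property of the system decides how long? The asymptotic cost is given by a
minimization of mutual information~\cite{MPW}. Montina and Wolf~\cite{MW} found
the dual of this problem, used it to derive lower bounds for two-outcome
measurements in dimension $N\le4$, and conjectured the lower bound $N\log N$ for a
noiseless channel. The question also has a foundational meaning. The cost is
finite precisely when there is a \emph{completely $\psi$-epistemic} model, in
which the hidden variable carries a finite amount of information about the quantum
state~\cite{M12,M14}.

Lower bounds of order $N$ are known~\cite{BCT,Montanaro}, and the bound
$\frac12N\log N$ was derived from two unproved hypotheses in Ref.~\cite{MW2}.
Recently, de Gois, Santos and Vieira~\cite{GSV} proved that messages of bounded
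length do not suffice for $N\ge4$. Castellano, Sekatski and Brunner~\cite{CSB}
showed that about $3N\log_2N$ bits suffice on average. Their protocol applies to
families of finite covering dimension, such as Gaussian states of bounded energy
under Gaussian measurements. These results depend on the number of parameters of
the state. They do not determine the cost when the levels of the system are
unequally populated, nor whether it is finite when infinitely many amplitudes can
vary independently.

For quantum communication, Schumacher's theorem~\cite{Schumacher} replaces the
dimension by a function of the spectrum of the source, the von Neumann entropy. In
this paper, we find the corresponding function for exact classical simulation.
With unrestricted measurements, it is $\sum_n\log(1+n^2p_n)$. Up to universal
constants, it bounds the cost of every source with the given spectrum, and a
natural source attains it. We then determine which discrete Hamiltonians admit a
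simulation of finite cost at bounded mean energy, and we draw a consequence for
the reality of the quantum state.

The scenario is the following. Alice knows a unit vector $\psi$ in a separable
complex Hilbert space. Bob knows a positive-operator valued measure
${\cal M}=(M_s)$ with at most $m$ outcomes, where $2\le m\le\infty$. The value
$m=\infty$ means that every finite number of outcomes is allowed. Bob has to
output $s$ with probability $\langle\psi|M_s|\psi\rangle$. Finite-dimensional
spaces are regarded as subspaces of $\ell^2$, which does not change the problem.

\head{Definition.} A \emph{model} for a Borel set $S$ of unit vectors consists of
a Markov kernel $\psi\mapsto\mu_\psi$ into a standard Borel space and of outcome
distributions $\xi(s|\lambda,{\cal M})$, measurable in $\lambda$, such that
\be
\int\xi(s|\lambda,{\cal M})\,\mu_\psi(d\lambda)=\langle\psi|M_s|\psi\rangle
\ee
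for every $\psi\in S$ and every allowed $\cal M$. A \emph{one-way protocol} is a
model in which $\lambda$ consists of a shared random variable, whose law does not
depend on $\psi$, and a binary message. The message belongs to a prefix-free code,
which may depend on the shared variable. Its expected length is denoted by
$\ell(\psi)$.
\medskip

A \emph{source} $\cal E$ is a Borel probability measure on unit vectors, and its
density operator is $\rho=\int\pr{\psi}\,d{\cal E}$. We define
\be
{\cal C}_m({\cal E})=\inf\int\ell(\psi)\,d{\cal E},\qquad
{\cal I}_m({\cal E})=\inf I(\Psi;\Lambda),
\ee
where the infima are over one-way protocols and over models, respectively, for
sets of full measure. For finitely many states and measurements, the second
quantity is the functional $\cal I$ of Ref.~\cite{MW}. The entropy of a
prefix-free message is at most its expected length, so that
${\cal I}_m\le{\cal C}_m$. Furthermore,
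$I(\Psi_1\dots\Psi_k;\Lambda)\ge\sum_iI(\Psi_i;\Lambda)$ for independent states.
Thus, the cost per copy of a parallel simulation lies between these two
quantities. We will prove upper bounds on ${\cal C}_m$ and lower bounds on
${\cal I}_m$.

Logarithms are in base $2$. The letters $c$ and $K$ denote positive universal
constants, which may change from line to line. In particular, they do not depend
on $m$ or on the dimension. For a positive integer $n$, we write
$\bar n=\min(n,m)$.

\section{Spectral formula}

Let $\rho=\sum_{n\ge1}p_n\pr{e_n}$, with $(e_n)$ orthonormal and
$p_1\ge p_2\ge\dots\ge0$. We work in the closed span of the $e_n$ and set
\be
x_n=n\bar n\,p_n,\qquad \Phi=\sum_n\log(1+x_n),\qquad \Delta=\sum_n\min(1,x_n).
\ee
We have $1\le\Delta\le\Phi$, and each of these sums is finite if and only if
$\sum_nx_n$ is finite. In that case, let $n_*$ be the last index with $x_n>1$, or
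$0$ if there is none. The monotonicity of $p_n$ gives
\be\label{nstar}
x_n\ge(n/n_*)^2\ \text{ for } n\le n_*,\qquad\text{hence}\qquad n_*\le3\Delta .
\ee

The lower bound will be attained by the \emph{Scrooge source} ${\cal E}_\rho$ of
Jozsa, Robb and Wootters~\cite{JRW}. Let $\Gamma$ be the law of $g=\sum_ng_ne_n$,
where the $g_n$ are independent circular complex Gaussian variables with variances
$p_n$. The source draws $g$ from the probability measure $\|g\|^2\Gamma(dg)$ and
emits $\psi=g/\|g\|$. Its density operator is $\rho$. For a maximally mixed
$\rho$, it is the uniform distribution.

\head{Theorem 1.} Let $\rho$ be any density operator and $2\le m\le\infty$.
\begin{itemize}
\item[(a)] Every source $\cal E$ with density operator $\rho$ satisfies
${\cal C}_m({\cal E})\le\Phi+K\Delta$.
\item[(b)] If $\Phi<\infty$, then ${\cal I}_m({\cal E}_\rho)\ge\Phi-K\Delta$.
\item[(c)] In all cases, including $\Phi=\infty$, we have
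${\cal I}_m({\cal E}_\rho)\ge c\,\Phi-K$.
\end{itemize}
In particular, all sources with density operator $\rho$ have a finite cost if and
only if $\sum_nn\min(n,m)\,p_n<\infty$.
\medskip

The three parts are proved in the next three subsections.

\subsection{Upper bound}

Alice will describe her state up to a randomly chosen level of precision, and Bob
will correct at each level the bias left by the coarser ones. This is the
organization of the protocol in Ref.~\cite{CSB}, and of unbiased multilevel
estimators~\cite{RG}. In Ref.~\cite{CSB}, the probability of needing a finer level
is linear in the size of the remaining error. We need it to be quadratic. This is
achieved with one extra bit, which accounts for the linear term without describing
the error. The bit comes from Krivine's construction~\cite{Krivine}; see
Ref.~\cite{RT} for its use in simulating quantum correlations.

\head{Lemma 1 (Krivine).} On the unit ball of a real separable Hilbert space,
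there are signs $\sigma(u),\tau(v)\in\{\pm1\}$, depending on shared randomness,
such that $\Ex\,\sigma(u)\tau(v)=\frac12\langle u,v\rangle$.
\pf Let $a_j=(\pi/4)^{2j+1}/(2j+1)!$, so that $\sum_{j\ge0}a_j=\sinh(\pi/4)<1$.
Complete $\bigoplus_j\sqrt{a_j}\,u^{\otimes(2j+1)}$ and
$\bigoplus_j(-1)^j\sqrt{a_j}\,v^{\otimes(2j+1)}$ to unit vectors along two further
orthogonal directions. Their scalar product is
$\sin(\frac\pi4\langle u,v\rangle)$. Pair both vectors with a shared sequence of
independent standard Gaussian variables and take signs. The correlation of the
signs is $2/\pi$ times the arcsine of the scalar product. $\square$

\head{Lemma 2.} Suppose that Alice associates with each $\psi\in S$, measurably,
vectors $\chi_k$ and operators $W_k=\sum_nW_{k,n}\pr{e_n}$ for $k\ge0$, with
$W_{k,1}\ge W_{k,2}\ge\dots>0$. Suppose that, with $z_k=\psi-\chi_k$,
\be\label{ell}
\sum_n\frac{|z_{k,n}|^2}{W_{k,n}}\le1,\qquad W_{k+1}\le\frac78W_k,\qquad
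\sum_{n\le m}W_{k,n}\le10^{-4}\,2^{-k}.
\ee
If $(\chi_k,W_k)$ has a prefix-free description of length $\ell_k$, given the
earlier descriptions, then there is a one-way protocol for $S$ with
$\ell(\psi)\le1+\sum_k2^{-k}\ell_k$.
\pf The shared randomness selects level $k$ with probability $w_k=2^{-k-1}$. Alice
sends the descriptions of levels $0,\dots,k$ and the bit
$\sigma=\sigma(W_k^{-1/2}z_k)$. Here, Lemma~1 is applied to the real part of the
scalar product. This gives the stated length. It remains to define Bob's output.

Write $\|a\|_s^2=\langle a|M_s|a\rangle$, $P(s)=\|\psi\|_s^2$ and
$V_k=V_k(s)=\|M_s^{1/2}W_kM_s^{1/2}\|$. From Eq.~(\ref{ell}), we have
\be\label{V}
\|z_k\|_s^2\le V_k,\qquad V_{k+1}\le\tfrac78V_k,\qquad
\sum_sV_k(s)\le10^{-4}\,2^{-k}.
\ee
For $m=\infty$, the last inequality follows from $V_k\le\tr M_sW_k$. For finite
$m$, it follows by summing $V_k\le\tr[M_s(W_k-W_{k,m})_+]+W_{k,m}$ over the at
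most $m$ outcomes.

For any vector $a$ known to him, Bob can form $v=W_k^{1/2}M_sa$ and compute
$Y_k(a)=\|a\|_s^2+4\|v\|\,\sigma\,\tau(v/\|v\|)$, the last term being zero if
$v=0$. This number satisfies
\be\label{Y}
\Ex\,Y_k(a)=\|a+z_k\|_s^2-\|z_k\|_s^2,\qquad
\big|Y_k(a)-\|a\|_s^2\big|\le4\|a\|_s\sqrt{V_k}.
\ee
Let $j=j(s)$ be the first level with $\|\chi_j\|_s>40\sqrt{V_j}$. By
Eq.~(\ref{V}), it is finite if and only if $P(s)>0$. At level $k$, Bob can compute
\be
X_k(s)=\begin{cases}
0,&k<j,\\
Y_k(\chi_k)-28V_k,&k=j,\\
Y_k(\chi_k-\chi_{k-1})+28(V_{k-1}-V_k),&k>j.
\end{cases}
\ee
The expectations telescope. For $k\ge j$, we get
$\sum_{i\le k}\Ex X_i(s)=P(s)-\|z_k\|_s^2-28V_k$. Thus, for every $s$,
\be\label{tele}
\sum_k\Ex X_k(s)=P(s).
\ee

Every $X_k(s)$ is nonnegative. Indeed, for $k=j$, Eq.~(\ref{Y}) gives
\be\label{first}
\tfrac78\|\chi_j\|_s^2\le X_j(s)\le\tfrac98\|\chi_j\|_s^2 .
\ee
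For $k>j$, it gives $Y_k\ge-4V_k$, whereas $28(V_{k-1}-V_k)\ge4V_k$.

For $k\ge1$, these numbers are also small. We have
$\|\chi_k-\chi_{k-1}\|_s\le2\sqrt{V_{k-1}}$. If $k>j$, this implies
$X_k\le40V_{k-1}$. If $k=j$, it implies $\|\chi_k\|_s\le42\sqrt{V_{k-1}}$, and so
$X_k\le2000V_{k-1}$. Therefore, $|X_k|\equiv\sum_sX_k(s)\le w_k$ for $k\ge1$.

Finally, let $q=\sum_{s:j(s)=0}\|\chi_0\|_s^2$. As $\|z_0\|\le10^{-2}$ and the
other outcomes contribute at most $0.16$ to $\|\chi_0\|^2$, we have $0<q<2$. Let
$D(s)=\|\chi_0\|_s^2/q$ if $j(s)=0$, and $D(s)=0$ otherwise. At level $k$, Bob
samples from
\be
T_k=\frac{X_k}{w_k}+\Big(1-\frac{|X_k|}{w_k}\Big)D .
\ee
This vector is normalized, and it is nonnegative for $k\ge1$. For $k=0$,
Eq.~(\ref{first}) gives $T_0\ge(1-q/2)D\ge0$. By Eq.~(\ref{tele}),
$\sum_kw_k\Ex T_k=P$, so that the simulation is exact. $\square$

\head{Proposition 1.} Let $(e_n)$ be any orthonormal basis and $(x_n)$ any
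summable nonnegative sequence with $x_n\le1$ for $n>n_*$. There is a one-way
protocol for the unit vectors with $\sum_nn\bar n|\psi_n|^2<\infty$ such that
\be\label{upper}
\ell(\psi)\le\sum_n\log(1+x_n)+K\,U(\psi),\qquad
U(\psi)\equiv1+n_*+\sum_n\frac{n\bar n|\psi_n|^2}{1+x_n}.
\ee
\pf We first choose the number of amplitudes described at each level. Let
$t_k=10^{-5}2^{-k}$ and, for $J\ge1$,
\be
b(J)=\bar J^{-1/2}\sum_{n>J}\bar n^{3/2}|\psi_n|^2 .
\ee
This function is nonincreasing. As $\bar J\ge\bar nJ/n$ for $J<n$, we have
$\sum_{J<n}\bar J^{-1/2}\le2n\bar n^{-1/2}$. Hence
$\sum_{J>n_*}b(J)\le2\sum_{n>n_*}n\bar n|\psi_n|^2\le4U$. Let $L_k$ be the least
$J\ge1$ with $b(J)\le t_k$. Then $L_k=1+\#\{J:b(J)>t_k\}$, so that
\be
\sum_k2^{-k}L_k\le2+2\sum_J\min[1,b(J)/t_0]\le KU.
\ee
We regularize this sequence by setting $J_k=\max_{i\ge k}\lceil3^{k-i}L_i\rceil$.
As $J_k=\max(L_k,\lceil J_{k+1}/3\rceil)$ and $L_k$ is nondecreasing,
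\be\label{J}
L_k\le J_k\le J_{k+1}\le3J_k,\qquad
\sum_k2^{-k}J_k\le2+3\sum_k2^{-k}L_k\le KU .
\ee

Let $\Pi_k$ project onto the first $J_k$ coordinates. Alice will choose $\chi_k$
in the range of $\Pi_k$ with
\be\label{acc}
\|\Pi_k\psi-\chi_k\|^2\le t_k/\bar J_k,\qquad\text{and set}\qquad
W_{k,n}=2t_k\min\big(\bar J_k^{-1},\,\bar J_k^{1/2}\bar n^{-3/2}\big).
\ee
The conditions~(\ref{ell}) then hold. In the first one, the indices $n\le J_k$ and
$n>J_k$ each contribute at most $1/2$. The second follows from
$\bar J_k\le\bar J_{k+1}\le3\bar J_k$ and $\sqrt3/2<7/8$. In the third, the sum is
at most $6t_k$.

At each level, Alice sends $J_k$ in unary, which determines $W_k$. For $k\ge1$,
Bob already knows that
$\|\Pi_k\psi-\chi_{k-1}\|^2\le W_{k-1,1}\le12t_k/\bar J_k$. By the volume bound,
this ball of real dimension $2J_k$ has a net of accuracy $(t_k/\bar J_k)^{1/2}$
with at most $(1+2\sqrt{12})^{2J_k}\le2^{6J_k}$ points. Alice names a suitable
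point of the net. Thus, $\ell_k\le7J_k$.

At level $0$, let $J=J_0$ and $\theta^2=t_0/(2J\bar J)$. For $n\le J$, Alice rounds
the real and imaginary parts of $\psi_n/\theta$ toward zero and gets
$\kappa_n\in\mathbb{Z}[i]$. The vector $\chi_0=\theta\sum_{n\le J}\kappa_ne_n$
satisfies Eq.~(\ref{acc}). Put $v_n=(1+x_n)/(n\bar n\theta^2)\ge1$. Since
$\sum_{\kappa\in\mathbb{Z}[i]}e^{-|\kappa|^2/v_n}\le(1+\sqrt{\pi v_n})^2\le8v_n$,
Kraft's inequality provides a code for $\kappa_n$ of length at most
\be
\log v_n+4+\frac{2|\kappa_n|^2}{v_n}\le
\log(1+x_n)+2\log\frac Jn+K+\frac{2n\bar n|\psi_n|^2}{1+x_n}.
\ee
As $\sum_{n\le J}\log(J/n)\le2J$, we get $\ell_0\le\sum_n\log(1+x_n)+KJ_0+2U$.
Lemma~2 and Eq.~(\ref{J}) conclude the proof. $\square$
\medskip

Part (a) of Theorem~1 is trivial if $\Phi=\infty$. Otherwise, take
$x_n=n\bar np_n$ and average Eq.~(\ref{upper}) over the source. We have
$\Ex|\psi_n|^2=p_n$, so the protocol covers a set of full measure, and
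$\Ex\,U\le5\Delta$ by Eq.~(\ref{nstar}).

\subsection{Lower bound from the large eigenvalues}

Unit vectors $\psi_1,\dots,\psi_r$ are \emph{antidistinguishable} if there is an
$r$-outcome measurement with $\langle\psi_i|M_i|\psi_i\rangle=0$ for every $i$.
Suppose that such vectors belong to $S$, that $r\le m$, and that the
$\mu_{\psi_i}$ have densities $f_i$ with respect to a common measure. Then
$\xi(i|\lambda,{\cal M})f_i(\lambda)=0$ almost everywhere for each $i$, and so
\be\label{zero}
f_1(\lambda)\cdots f_r(\lambda)=0\quad\text{almost everywhere.}
\ee
This observation underlies the theorem of Pusey, Barrett and Rudolph~\cite{PBR},
and it was applied to communication in Ref.~\cite{HB}. We need the following
dimension-free consequence of the semidefinite program of Ref.~\cite{BJOP}. Related
criteria in terms of the Gram matrix are given in Ref.~\cite{JRS}.

\head{Lemma 3.} If $\psi_1,\dots,\psi_r$ are not antidistinguishable, there is an
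operator $W$ with $\tr W\le4$ and $\pr{\psi_i}\le W$ for every $i$.
\pf We work in the span of the vectors. By semidefinite duality, the minimum of
$\sum_i\langle\psi_i|M_i|\psi_i\rangle$ over measurements equals the maximum of
$\tr Y$ over Hermitian $Y$ with $Y\le\pr{\psi_i}$ for every $i$. Both programs are
strictly feasible. Thus, there is such a $Y$ with positive trace. Being dominated
by an operator of rank one, it has exactly one positive eigenvalue. Hence, it is a
positive multiple of $\pr\chi-B$, with $\|\chi\|=1$, $B\ge0$, $B\chi=0$ and
$\tr B<1$.

Every $w\perp\psi_i$ satisfies $|\langle\chi|w\rangle|^2\le\langle w|B|w\rangle$.
In particular, $\chi$ is not orthogonal to $\psi_i$, and we can write
$\psi_i=\alpha(\chi+z)$ with $z\perp\chi$ and $0<|\alpha|\le1$. Taking
$w=y-\langle z|y\rangle\chi$ for arbitrary $y\perp\chi$, we get $\pr z\le B$.
Therefore, $\pr{\psi_i}\le2\pr\chi+2B\equiv W$. $\square$

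\head{Lemma 4.} Consider a source and a model with $I(\Psi;\Lambda)<\infty$. For
almost every $\lambda$, the following holds. If a probability measure on unit
vectors is absolutely continuous with respect to the conditional law of $\Psi$
given $\lambda$, then the eigenvalues $\varrho_1\ge\varrho_2\ge\dots$ of its
density operator satisfy $\varrho_n\le16/(n\bar n)$.
\pf Evaluating the trace in Lemma~3 on the Gram--Schmidt vectors of the $\psi_i$,
we see that a tuple which is not antidistinguishable satisfies
\be\label{GS}
\sum_{i=1}^r\operatorname{dist}\big(\psi_i,
\operatorname{span}(\psi_1,\dots,\psi_{i-1})\big)^2\le4 .
\ee
Let $\nu$ be the law of $\Lambda$. As the information is finite, the joint law has
a density $f(\psi,\lambda)$ with respect to ${\cal E}\otimes\nu$, and
$f(\psi,\cdot)$ is a density of $\mu_\psi$ for almost every $\psi$. Fix a finite
$r\le m$. By Eq.~(\ref{zero}), the integral of $\prod_if(\psi_i,\lambda)$ over
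$\lambda$ and over the tuples violating Eq.~(\ref{GS}) vanishes. By Fubini's
theorem, for almost every $\lambda$, $r$ independent samples from the conditional
law satisfy Eq.~(\ref{GS}) almost surely. This remains true for samples from any
measure that is absolutely continuous with respect to that law.

By Ky Fan's principle, each term of Eq.~(\ref{GS}) then has expectation at least
$\sum_{i\ge r}\varrho_i$. Thus, $r(n-r+1)\varrho_n\le4$ for $n\ge r$. Take
$r=\min(\lceil n/2\rceil,m)$. $\square$
\medskip

\noindent{\it Proof of Theorem 1(b).} Take a model for ${\cal E}_\rho$ with finite
information. Expectations refer to the measure $\|g\|^2\Gamma(dg)$, for which
\be
\Ex|g_n|^2=p_n(1+p_n),\qquad \Ex\|g\|^2=\Ex_\Gamma\|g\|^4\le2.
\ee
Let $\Sigma_\lambda=\Ex[\pr g\,|\,\lambda]$. The operator
$\Sigma_\lambda/\tr\Sigma_\lambda$ is the density operator of a reweighted
conditional law of $\Psi$. By Lemma~4, the $n$-th eigenvalue of $\Sigma_\lambda$
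is at most $16\tr\Sigma_\lambda/(n\bar n)$. The same holds for its compression to
the first $n_*$ coordinates. Let $g'=(g_1,\dots,g_{n_*})$. The Gaussian bound on
differential entropy and Jensen's inequality give
\be
h(g'|\Lambda)\le\sum_{n\le n_*}\log\frac{32\pi e}{n\bar n}.
\ee
The density of $g'$ is its Gaussian density multiplied by
$u=\Ex_\Gamma[\|g\|^2|g']$, and $\Ex\log u\le\log\Ex_\Gamma u^2\le1$. As
$\Ex|g_n|^2\ge p_n$, it follows that $h(g')\ge\sum_{n\le n_*}\log(\pi ep_n)-1$.
Hence
\be
I(\Psi;\Lambda)\ge I(g';\Lambda)\ge\sum_{n\le n_*}\log x_n-5n_*-1 .
\ee
By Eq.~(\ref{nstar}), $1+x_n\le2(n_*/n)^2x_n$ for $n\le n_*$. Thus, replacing
$\log x_n$ with $\log(1+x_n)$ changes the sum by at most $Kn_*\le K\Delta$. The
terms of $\Phi$ with $n>n_*$ add up to at most $2\Delta$. $\square$

\subsection{Lower bound from the small eigenvalues}

The previous argument ignores the terms with $x_n\le1$, which decide whether the
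cost is finite. Their contribution comes from interference. A block of $d$ levels
with eigenvalues near $p$ is populated with probability $dp$. However, by
superposing it with the lower levels, Bob can probe it with a probability of order
$d\bar dp$, when this is small. We will show that an event of this kind requires a
number of bits of order $d$.

We use the following case of the Frankl--R\"odl theorem~\cite[Theorem~1.4]{FR}.
Forbidden intersections have been used for exact quantum--classical separations
since Refs.~\cite{BCW,BCT}.

\head{Theorem (Frankl and R\"odl).} There is a constant $\gamma\in(0,1)$ with the
following property. Let $d$ be a positive multiple of $8$, and let $A$ and $B$ be
families of subsets of a $d$-element set. If $|F\cap G|\ne d/8$ for every $F\in A$
and $G\in B$, then $|A||B|\le4^{(1-\gamma)d}$.
\medskip

The \emph{sign source} with spectrum $(p_n)$ emits
$\psi=\sum_n\epsilon_n\sqrt{p_n}\,e_n$, where the $\epsilon_n$ are independent
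uniform signs.

\head{Proposition 2.} Every model for the sign source satisfies
$I(\Psi;\Lambda)\ge c\Delta-K$.
\pf In this proof, $d$ runs over the powers of two. Let
$F_d=\{n:d<n\le2d,\ \epsilon_n=1\}$ and
\be\label{eta}
q_d=\sum_{n\le d}p_n,\qquad r=\min(d,m-1)\ge\bar d/2,\qquad
\eta_d=\frac1{128}\min(q_d,\,r\,d\,p_{2d}).
\ee
We first show that, for $d$ above a universal constant,
\be\label{block}
I_d\equiv I\big(F_d;\Lambda\,\big|\,\epsilon_1,\dots,\epsilon_d,|F_d|\big)
\ge\tfrac38\gamma d\,\big(\eta_d-d\,2^{-\gamma d}\big).
\ee
We may assume $p_{2d}>0$. Fix $\epsilon_1,\dots,\epsilon_d$ and $f=|F_d|$, with
$|f-d/2|\le\sqrt d$. The last condition holds with probability at least $3/4$. For
large $d$, it implies $f\ge3d/8$ and $\binom df\ge2^{(1-\gamma/2)d}$. Write $F=F_d$
and $\chi=\sum_{n\le d}\epsilon_n\sqrt{p_n}\,e_n$.

Given a subset $G$ of the block $\{d+1,\dots,2d\}$, let $y_n=1$ on $G$ and
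$y_n=-1$ on the rest of the block. Define
\be
\phi_G=\sum_{d<n\le2d}\frac{y_n}{\sqrt{p_n}}\,e_n+\frac{\beta_G}{q_d}\,\chi,
\qquad\beta_G=2f+2|G|-\frac{3d}2 .
\ee
Since $\sum_ny_n\epsilon_n=d-2f-2|G|+4|F\cap G|$, we have
\be\label{amp}
\langle\phi_G|\psi\rangle=4|F\cap G|-d/2 .
\ee
Multiply $r$ rows of a Hadamard matrix of order $d$, entry by entry, by one uniform
sign vector $u$, independent of $\Psi$ and $\Lambda$. This gives $r$ orthogonal
sign vectors, whose sets $G_1,\dots,G_r$ are each uniformly distributed. As
$|\beta_G|\le5d/2$, the Gram matrix of the $\phi_{G_i}$ has norm at most
$Z\equiv d/p_{2d}+7rd^2/q_d$. Thus, the operators $M_i=\pr{\phi_{G_i}}/Z$ and
$M_0=1-\sum_{i=1}^rM_i$ form a measurement ${\cal M}_u$ with at most $m$ outcomes.
Averaging over $u$ and using Eq.~(\ref{amp}), we get
\be\label{click}
\Pr(s\ne0)\ge\frac rZ\Big(2f-\frac d2\Big)^2\ge\frac{rd^2}{16Z}\ge\eta_d .
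\ee

Let $A_\lambda$ be the family of sets $F$ with positive conditional probability
given $\lambda$. Let $B_\lambda$ be the family of sets $G_i(u)$, over all $u$ and
all $i\ne0$, for which $\xi(i|\lambda,{\cal M}_u)>0$. There are finitely many $F$
and $u$, and outcomes of zero probability almost never occur. By Eq.~(\ref{amp}),
for almost every $\lambda$, no $F\in A_\lambda$ and $G\in B_\lambda$ have
$|F\cap G|=d/8$.

If $|A_\lambda|>2^{(1-\gamma)d}$, the Frankl--R\"odl theorem gives
$|B_\lambda|<2^{(1-\gamma)d}$. For such a $\lambda$, the probability over $u$ that
some $G_i$ lies in $B_\lambda$ is at most $d\,2^{-\gamma d}$. Comparing with
Eq.~(\ref{click}), we obtain
\be
\Pr\big(|A_\Lambda|\le2^{(1-\gamma)d}\big)\ge\eta_d-d\,2^{-\gamma d}.
\ee
Under our conditioning, $F$ is uniform among $\binom df$ sets, so its mutual
information with $\Lambda$ is at least $\Ex\log[\binom df/|A_\Lambda|]$. The
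logarithm is nonnegative, and it is at least $\gamma d/2$ on the last event. This
proves Eq.~(\ref{block}).

By the chain rule, $I(\Psi;\Lambda)\ge\sum_dI_d\ge c\sum_dd\,\eta_d-K$. It remains
to compare this sum with $\Delta$. Let $a_d=d\min(1,d\bar dp_{2d})$. Grouping the
indices $2d<n\le4d$, we get $\Delta\le2+32\sum_da_d$. Let $d_0$ be the least power
of two with $q_{d_0}\ge1/8$. For $d\ge d_0$, we have $d\,\eta_d\ge a_d/1024$. If
$d_0>1$, then $q_{2d_0}\le4q_{d_0/2}<1/2$, which implies
$\sum_{d\ge d_0}2d\,p_{2d}>1/2$. Since $a_d\ge d^2p_{2d}$, it follows that
\be
\sum_{d\ge d_0}a_d\ge\frac{d_0}4\ge\frac14\sum_{d<d_0}a_d .
\ee
Thus, $\sum_dd\,\eta_d\ge c\Delta-K$. $\square$
\medskip

\noindent{\it Proof of Theorem 1(c).} The Scrooge source is invariant under sign
changes of the coordinates. Hence, we can generate $\Psi$ by applying independent
uniform signs to another sample $\Psi'=g/\|g\|$. The variables
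$\Psi',\Psi,\Lambda$ form a Markov chain, so that
$I(\Psi;\Lambda)\ge I(\Psi;\Lambda|\Psi')$. Given $\Psi'$, we have a sign source in
a rephased and reordered basis. Its spectrum $(p'_n)$ is the decreasing
rearrangement of $(|\psi'_n|^2)$. Denoting by $\Delta'$ the corresponding value of
$\Delta$, Proposition~2 gives $I(\Psi;\Lambda)\ge c\,\Ex\Delta'-K$.

The event $|g_i|^2<p_i/10$ has probability at most $1/10$ under $\Gamma$. The
weight $\|g\|^2$ does not increase this probability, as its conditional mean on the
event is at most $1$. By Markov's inequality, with probability at least $3/5$, we
have $\|g\|^2\le10$ and at most $n$ of the first $2n$ events occur. In that case,
$p'_n\ge p_{2n}/100$. Since $x_{2n}$ and $x_{2n+1}$ are at most $9n\bar np_{2n}$,
\be
\Ex\Delta'\ge c\sum_n\min(1,n\bar np_{2n})\ge c\,(\Delta-1).
\ee
Therefore, ${\cal I}_m({\cal E}_\rho)\ge c\Delta-K$. This proves (c) if
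$\Phi=\infty$. Otherwise, part (b) gives
$\Phi\le{\cal I}_m+K\Delta\le K({\cal I}_m+1)$. $\square$

\section{Application: finite and infinite costs}

\subsection{Flat and slowly decaying spectra}

For the uniform source in dimension $N$, we have
$\bar N(n/N)^2\le x_n\le\bar N$ for $n\le N$, and $\Delta\le N$. Theorem~1 shows
that both ${\cal I}_m$ and ${\cal C}_m$ are equal to
\be\label{flat}
N\log\min(N,m)+O(N).
\ee
Since $U(\psi)\le2N+1$ in Proposition~1, the upper bound holds for each state
separately. Thus, Eq.~(\ref{flat}) is also the communication complexity of the
noiseless channel. For $m\ge N$, it proves the conjecture of Ref.~\cite{MW} up to
the term $O(N)$.

For $m=2$, the sum $\Phi$ is of order $\sum_nnp_n$ for every spectrum. The
measurements in Proposition~2 are then rank-one projective tests, whose positive
outcome is kept with some probability. Hence, for the two-outcome tests studied in
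Ref.~\cite{MW}, the cost of the noiseless channel is of order $N$. Those tests
cannot yield the bound $N\log N$.

If $p_n$ is of order $n^{-a}$, the Scrooge source has a finite cost exactly for
$a>2$ when $m$ is finite, and exactly for $a>3$ when $m=\infty$. Its von Neumann
entropy is finite for every $a>1$.

For the sign source, the lower bound survives the vanishing error allowed in
Schumacher's theorem. Suppose that $k$ independent emissions are simulated with one
message. Suppose also that, for every choice of the $k$ measurements, the error in
total variation averaged over the source is at most $\delta_k\to0$. Then the lower
limit of the cost per emission is still at least $c\Delta-K$. Indeed, the blocks
with $2d\le L$ involve only $L$ signs and finitely many measurements. They define a
finite table of outcome probabilities, a C-box in the language of Ref.~\cite{MW},
and Eq.~(\ref{block}) holds for every model of this table. The tables simulated for
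the individual emissions converge to it uniformly. By the duality theorem of
Ref.~\cite{MW}, the minimal information is a supremum of linear functions of the
table, so it is lower semicontinuous. It suffices to let $k\to\infty$ and then
$L\to\infty$.

\subsection{Bounded mean energy}

Let $H=\sum_nE_n\pr{e_n}$ be a Hamiltonian on an infinite-dimensional space, with
$0=E_1\le E_2\le\dots$. Let $S_E$ be the set of unit vectors with mean energy at
most $E$. We also consider interactive protocols with shared randomness. These are
binary protocol trees with any number of rounds, at the end of which Bob gives the
outcome. The \emph{capacity} of a model for $S_E$ is the supremum of
$I(\Psi;\Lambda)$ over sources on $S_E$. A model is completely $\psi$-epistemic if
its capacity is finite~\cite{M12,M14}.

\head{Theorem 2.} For every $E>0$ and $2\le m\le\infty$, the following are
equivalent.
\begin{itemize}
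\item[(i)] $\liminf_{n\to\infty}E_n/(n\bar n)>0$.
\item[(ii)] There is a one-way protocol for $S_E$ with $\sup_\psi\ell(\psi)<\infty$.
\item[(iii)] There is an exact interactive protocol for $S_E$ whose expected
communication is bounded uniformly in $\psi$ and $\cal M$.
\item[(iv)] There is a completely $\psi$-epistemic model for $S_E$.
\end{itemize}
\pf Proposition~1 with $x_n=0$ gives
\be\label{moment}
\ell(\psi)\le K\sum_nn\bar n|\psi_n|^2 .
\ee
Under (i), $n\bar n/(E_n+1)$ is bounded, and (ii) follows. Clearly, (ii) implies
(iii) and (iv). For the converse, we show that the capacity and the interactive
cost are both at least
\be\label{energy}
c\min\big(d,\,E\,d\bar d/E_{2d}\big)-K
\ee
for every power of two $d$, with the convention $E/0=\infty$. If (i) fails, this
expression is unbounded: take $n/4<d\le n/2$ along a sequence with
$E_n/(n\bar n)\to0$. Small values of $d$ are absorbed in $K$.

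Let $p=\min(1,E/E_{2d})/(2d)$. Consider the sign source with $p_2=\dots=p_{2d}=p$
and $p_1=1-(2d-1)p$. All its states belong to $S_E$. Since $q_d\ge1/2$,
Eq.~(\ref{eta}) gives $\eta_d\ge c\min(1,\bar dE/E_{2d})$. The
bound~(\ref{energy}) on the capacity follows from Eq.~(\ref{block}).

For an interactive protocol, fix the first $d$ signs. Give Alice a uniform set $F$
of size $d/2$, and give Bob an independent measurement ${\cal M}_u$. Fix all the
randomness of the protocol. Almost surely, the resulting deterministic protocol
gives no outcome of zero probability on these finitely many inputs. The inputs that
lead to a given transcript and a given outcome $i\ne0$ form a product set. As $u$
and $G_i$ determine each other, the Frankl--R\"odl theorem bounds the size of this
set by $4^{(1-\gamma)d}$. The total number of inputs is at least $4^d/(d+1)$, and
there are at most $2^{\gamma d+1}$ transcripts of length at most $\gamma d$.
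Averaging over the randomness and using Eq.~(\ref{click}), we find that more than
$\gamma d$ bits are exchanged with probability at least
$\eta_d-2d(d+1)2^{-\gamma d}$. This proves Eq.~(\ref{energy}). $\square$
\medskip

Equation~(\ref{moment}), together with Eq.~(\ref{energy}) for $d\to\infty$, also
determines the order of the cost in some basic cases. The following statements hold
for the optimal one-way cost, interactive cost and capacity.

For a particle in a one-dimensional box, $E_n=n^2-1$ in suitable units. With all
measurements allowed, the cost lies between $cE-K$ and $K(E+1)$. For one mode of
light, $E_n=n-1$ and $E$ bounds the mean photon number. The cost lies between
$cmE-K$ and $K(mE+1)$ for finite $m$, and it is infinite for $m=\infty$ at every
$E>0$. Thus, the simulation of Gaussian states and measurements in
Ref.~\cite{CSB} cannot be extended to all states of bounded energy and all
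measurements. For a particle in a three-dimensional box, $E_n$ grows as $n^{2/3}$,
and the cost is already infinite for $m=2$.

\subsection{Reality of the quantum state}

Lemma~3 also constrains models of infinite capacity. The overlap
$\omega(\psi,\phi)$ of two states is one minus the total variation distance
between $\mu_\psi$ and $\mu_\phi$. In every finite dimension, Aaronson, Bouland,
Chua and Lowther~\cite{ABCL} constructed a model for projective measurements in
which all nonorthogonal pairs overlap. Saha, Ray, Manna and Leifer~\cite{SRML}
recently found families of arbitrarily close states whose mean overlap must vanish
as the dimension grows. They also excluded all overlaps under an additional
assumption on transformations. The next theorem uses only preparations and
measurements, and it constrains all the overlaps of any given state at once.

\head{Theorem 3.} Consider any model for a set $S$, with $m=\infty$. For every
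$\psi\in S$, there is a positive operator $W$ with $\tr W\le4$ such that
\be\label{overlap}
\omega(\psi,\phi)\,\pr\phi\le W\qquad\text{for every }\phi\in S.
\ee
Thus, the states that overlap with $\psi$ lie in the range of the Hilbert--Schmidt
operator $W^{1/2}$. In infinite dimension, they form a meagre subset of the unit
sphere.
\pf Take a finite set $T\subset S$, and let $f_\phi$ be the density of $\mu_\phi$
with respect to $\mu_\psi+\sum_{\phi'\in T}\mu_{\phi'}$. By Eq.~(\ref{zero}), for
almost every $\lambda$, the set $T_\lambda=\{\phi\in T:f_\phi(\lambda)>0\}$ is
empty or not antidistinguishable. Let $W(T_\lambda)$ be the operator given by
Lemma~3, with $W(\emptyset)=0$. The average of $W(T_\lambda)$ over $\mu_\psi$ has
trace at most $4$. It satisfies Eq.~(\ref{overlap}) for $\phi\in T$, because
$\mu_\psi(f_\phi>0)\ge\omega(\psi,\phi)$.

The positive operators of trace at most $4$ form a compact set in the weak operator
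topology, and each constraint~(\ref{overlap}) is closed. Hence, one operator
satisfies them all. If $\omega(\psi,\phi)>0$, then
$|\langle\phi|v\rangle|\le\omega^{-1/2}\|W^{1/2}v\|$ for every $v$, and the Riesz
theorem places $\phi$ in the range of $W^{1/2}$. This range is a countable union of
compact sets, and compact subsets of an infinite-dimensional sphere are nowhere
dense. $\square$

\section{Conclusion}

The largest cost of an exact one-way simulation of a pure-state source with a given
spectrum is $\sum_n\log[1+n\min(n,m)p_n]$, up to universal multiplicative and
additive constants. Its leading coefficient is exactly one whenever
$\Delta=o(\Phi)$. For discrete Hamiltonians at bounded mean energy and with
unrestricted measurements, quadratic growth of the levels separates the systems
that admit a completely $\psi$-epistemic model from those that do not.

Theorem~1 concerns the hardest source with a given density operator. Other sources
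can be much cheaper, such as the one that emits the eigenvectors of $\rho$. An
equally explicit formula for each individual source remains to be found, and so
does its counterpart for noisy channels.

\begin{thebibliography}{99}
\bibitem{MPW} A. Montina, M. Pfaffhauser and S. Wolf, ``Communication complexity of
channels in general probabilistic theories,'' Phys. Rev. Lett. 111, 160502 (2013).
\bibitem{MW} A. Montina and S. Wolf, ``Lower bounds on the communication complexity
of two-party (quantum) processes,'' arXiv:1401.4126 (2014).
\bibitem{M12} A. Montina, ``Epistemic view of quantum states and communication
complexity of quantum channels,'' Phys. Rev. Lett. 109, 110501 (2012).
\bibitem{M14} A. Montina, ``Communication complexity and the reality of the
wave-function,'' arXiv:1412.1723 (2014).
\bibitem{BCT} G. Brassard, R. Cleve and A. Tapp, ``Cost of exactly simulating
quantum entanglement with classical communication,'' Phys. Rev. Lett. 83, 1874
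(1999).
\bibitem{Montanaro} A. Montanaro, ``Quantum states cannot be transmitted
efficiently classically,'' Quantum 3, 154 (2019).
\bibitem{MW2} A. Montina and S. Wolf, ``Necessary and sufficient optimality
conditions for classical simulations of quantum communication processes,''
arXiv:1402.6299 (2014).
\bibitem{GSV} C. de Gois, T. S. R. Santos and C. Vieira, ``Quantum communication
and Bell nonlocality require infinite classical communication to simulate,''
arXiv:2609.04182 (2026).
\bibitem{CSB} R. Castellano, P. Sekatski and N. Brunner, ``The cost of classically
simulating quantum communication is as high as it could be,'' arXiv:2610.19060
(2026).
\bibitem{Schumacher} B. Schumacher, ``Quantum coding,'' Phys. Rev. A 51, 2738
(1995).
\bibitem{JRW} R. Jozsa, D. Robb and W. K. Wootters, ``Lower bound for accessible
information in quantum mechanics,'' Phys. Rev. A 49, 668 (1994).
\bibitem{RG} C.-H. Rhee and P. W. Glynn, ``Unbiased estimation with square root
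convergence for SDE models,'' Oper. Res. 63, 1026 (2015).
\bibitem{Krivine} J.-L. Krivine, ``Constantes de Grothendieck et fonctions de type
positif sur les sph\`eres,'' Adv. Math. 31, 16 (1979).
\bibitem{RT} O. Regev and B. Toner, ``Simulating quantum correlations with finite
communication,'' SIAM J. Comput. 39, 1562 (2009).
\bibitem{PBR} M. F. Pusey, J. Barrett and T. Rudolph, ``On the reality of the
quantum state,'' Nature Phys. 8, 475 (2012).
\bibitem{HB} V. Havl\'{\i}\v{c}ek and J. Barrett, ``Simple communication complexity
separation from quantum state antidistinguishability,'' Phys. Rev. Research 2,
013326 (2020).
\bibitem{BJOP} S. Bandyopadhyay, R. Jain, J. Oppenheim and C. Perry, ``Conclusive
exclusion of quantum states,'' Phys. Rev. A 89, 022336 (2014).
\bibitem{JRS} N. Johnston, V. Russo and J. Sikora, ``Tight bounds for
antidistinguishability and circulant sets of pure quantum states,'' Quantum 9, 1622
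(2025).
\bibitem{FR} P. Frankl and V. R\"odl, ``Forbidden intersections,'' Trans. Amer.
Math. Soc. 300, 259 (1987).
\bibitem{BCW} H. Buhrman, R. Cleve and A. Wigderson, ``Quantum vs.\ classical
communication and computation,'' Proc. 30th ACM STOC, p.~63 (1998).
\bibitem{ABCL} S. Aaronson, A. Bouland, L. Chua and G. Lowther, ``$\psi$-epistemic
theories: The role of symmetry,'' Phys. Rev. A 88, 032111 (2013).
\bibitem{SRML} D. Saha, S. Ray, S. Manna and M. Leifer, ``The quantum state is
arbitrarily close to being real in sufficiently large-dimensional Hilbert spaces: A
$\psi$-ontology theorem without auxiliary assumptions,'' arXiv:2612.34376 (2026).
\end{thebibliography}

\end{document}
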